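# THE QUADRATIC PRICE OF A RANDOMIZED OCCAM'S RAZOR ON FINITE CLASSES OF DECISION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Occam's razor is taken to be the rule which reads an input-output list and always conjectures the shortest program consistent with the entries read so far. Its cost is the number of refuted conjectures. The machine and the length measure may be chosen to suit the class of functions concerned, and the measure may be drawn at random, independently of the list. Let $d$ be the Littlestone dimension of the class, that is, the least error bound attainable by an unrestricted deterministic predictor. For finite classes of total recursive decision functions, the expected cost of the best razor is found to be of order $d^2$ in the worst case. Every such class, whatever its size, has a razor of cost at most $300d^2$. On some classes every machine and every distribution of length measures has cost $\Omega(d^2)$. Both bounds also hold for sampling from a Bayesian posterior with the best prior. The lower bound extends to two-part codes and to randomized weighted majority over a fixed pool. For infinite classes the upper bound survives with ordinal lengths but fails with integer lengths. For partial functions there is no bound in terms of $d$.

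**KEY WORDS AND PHRASES:** minimal programs, program length measures, Occam's razor, inductive inference, mistake bounds, Littlestone dimension, Bayesian prediction.

## 1. INTRODUCTION

Schubert [1] asked how hard it is to find a minimal program for a function whose input-output pairs are listed in arbitrary order. Working with Gold's limit operator [2], he showed that for a recursive length measure one limit suffices when the list is finite, and two when it is infinite. The second limit may be pictured as a thinker who holds the minimal program for the entries seen so far and abandons it when it is refuted. One of Schubert's reasons for wanting minimal programs was Occam's razor. His theorems say how hard the razor is to apply, but they leave open how good a method of induction it is.

There is a natural standard of comparison. Barzdin and Freivalds [3] showed that majority voting predicts any one of $n$ given functions with about $\log_2 n$ errors. Littlestone [4] determined the best error bound for an arbitrary class of decision functions. This bound, the dimension $d$ of the class, can be small even when the class is very large.

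Here the razor is compared with that standard, and three allowances are made in its favour. First, the machine is arbitrary, so conjectures may be partial and may lie outside the class. Second, the length measure is arbitrary, as in [1] and in Pager's unsolvability results [5], and may be designed for the class. Third, the measure may be chosen at random before the list is read. All that is retained of Occam's maxim is that hypotheses are put in order of preference in advance, and that evidence serves only to eliminate them.

The third allowance matters for two reasons. Without it the razor can be exponentially worse than the best predictor, as follows from a theorem of Chase, Chornomaz, Moran and Yehudayoff [6].¹ With it the razor includes another classical method. If hypotheses are drawn independently from a prior distribution and ranked in order of appearance, then the first consistent one is a sample from the posterior.

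A randomly chosen consistent hypothesis is known to make $O(\log n)$ expected errors on a class of $n$ functions (see Maass [7]), but this gives no bound in terms of $d$. The closest earlier work on such bounds comes from the study of private and replicable learning. There a class is enlarged by hypotheses which represent large subclasses, as with the irreducible classes of Ghazi, Golowich, Kumar and Manurangsi [8] and the good sets of Malliaris and Shelah [9]. Zhang [10, §25.3] examines a recursion of this kind, in which a step at dimension $r$ costs $(r+1)^r$, and obtains a fixed priority order for every finite class. The upper bound below follows this general plan. Strata of that size would lead to order $d^2\log d$, and a different construction is used to remove the logarithm. I know of no earlier superlinear lower bound for random rankings on total decision functions.

In the following it is first shown that integer lengths can force exponential cost on an infinite class, even when they are random. Then come the two main results. Every finite class of total recursive decision functions of dimension $d$ has a random length measure of cost $O(d^2)$. There are such classes on which every random ranking has cost $\Omega(d^2)$. Consequently no notion of simplicity, and no mixture of such notions, brings the razor within a constant factor of optimal on all these classes. Applications to Bayesian sampling, two-part codes and partial functions follow, and the concluding remarks return to Schubert's community of thinkers.

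## 2. RAZORS AND THEIR COST

A *machine* assigns to each program $p\in N$ a partial function $\phi_p$. A *table* is a finite set of entries $(x,y)$, and $p$ *realizes* the table if $\phi_p(x)=y$ for each entry. A program for a function is one which realizes all its entries. As in [1], a machine is *universal* if it is effective and has a program for every partial recursive function. The lower bounds below make no use of effectiveness.

A *decision function* has values in $\{0,1\}$ and is total unless the contrary is stated. A *list* for a class $H$ is a finite or infinite sequence of entries of a single member of $H$. The entries may come in any order, with omissions and repetitions. Every member of $H$ is assumed to have a program on the machine considered.

A *ranking* is a well-ordering of the programs. A *length measure* assigns non-negative integers to programs, with finitely many programs of each length. It yields a ranking when ties are broken by index. Given a ranking, let $R(T)$ be the first program realizing $T$. Clearly

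$$T\subseteq T' \;\Rightarrow\; R(T)\le R(T'), \tag{1}$$

where programs are compared in the ranking.

Let $T_i$ consist of the first $i$ entries of a list. A *revision* occurs at step $i$ if $R(T_i)\ne R(T_{i-1})$, which happens exactly when $R(T_{i-1})$ fails to produce the $i$'th output. The *cost* of a random ranking on $H$ is the supremum, over all lists for $H$, of the expected number of revisions. Thus the list may depend on the distribution of the ranking but not on the ranking actually drawn.

**Definitions:** A *tree* of depth $\ell$ over a class $C$ assigns an argument $x_u$ to each binary word $u$ of length less than $\ell$, and a function $f_b\in C$ to each word $b$ of length $\ell$. The latter words are its *leaves*. A *fault* of leaf $b$ is an $i\le \ell$ such that $f_b(x_{b_1\ldots b_{i-1}})\ne b_i$. A tree is *exact* if no leaf has a fault. The *dimension* $\dim C$ is the greatest depth of an exact tree over $C$, with $\dim\emptyset=-1$.

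Two exact trees can be joined under a new root. Hence, if $\dim C\le k$ with $k\geq 0$, then for every $x$

$$\text{one of the classes }\{f\in C: f(x)=y\},\ y=0,1,\text{ has dimension less than }k. \tag{2}$$

Littlestone's theorem [4] states that $\dim C$ is the least $d$ for which some deterministic predictor errs at most $d$ times on every list for $C$. The predictor is shown the earlier entries and the next argument, and it need not be effective.

The first theorem explains why finite classes will be the main concern.

**Theorem 1.** For each $d\ge1$ there is an infinite class of recursive decision functions, of dimension at most $d$, on which every random length measure has cost at least $2^d-2$.

*Proof:* Put $t=2^d-1$. Let the arguments code the nonempty sets $V\subset N$ with at most $t$ elements, and let $h_v(V)=1$ iff $v\in V$. Predicting 0 until the first error leaves at most $t$ candidates. Majority voting among these makes at most $d-1$ further errors. So the dimension is at most $d$.

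Call $p$ *faithful* to $V$ if it realizes every entry shared by the functions $h_v$, $v\in V$. No program is faithful to two disjoint sets $V,V'$, since it would have to give both 1 and 0 on the argument $V$. Hence for each finite set $P$ of programs there is a number $n(P)$ such that no member of $P$ is faithful to a set lying wholly above $n(P)$.

Fix $\varepsilon>0$, and choose $v_1<\dots<v_t$ in turn. Given $v_j$, fix a program for $h_{v_j}$. It has finitely many predecessors under every length measure. So some finite set $P_j$ contains it and all its predecessors with probability at least $1-\varepsilon$. Take $v_{j+1}>\max(v_j,n(P_j))$.

Let $T^1$ be empty. Obtain $T^{j+1}$ from $T^j$ by adding, for each $p\in P_j$, an entry shared by $h_{v_{j+1}},\dots,h_{v_t}$ on which $p$ fails. Since $h_{v_j}$ extends $T^j$, we have $R(T^j)\in P_j$ with probability at least $1-\varepsilon$. But $R(T^{j+1})\notin P_j$. Listing these tables in succession gives a list for $h_{v_t}$ with at least $(t-1)(1-\varepsilon)$ expected revisions. ∎

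## 3. A RAZOR OF QUADRATIC COST

Throughout this section $H$ is a nonempty class of decision functions with $\dim H\le d$, where $d\ge1$. Put

$$L=10d,\qquad \lambda=50d.$$

The class will be enlarged and divided into at most $L$ levels. For any table, the highest level containing a consistent function will contain only $e^{O(d)}$ such functions.

The first lemma is a form of the known error bound for prediction with noise (see Auer and Long [11]).

**Lemma 1.** If the leaves of a tree of depth $\ell$ over $H$ have on average $z$ faults, then $\ell<5(d+z)$.

*Proof:* Let $z(b)$ be the number of faults of $b$. We show by induction on $\ell$ that, for any tree, any $k\ge0$ and any class $C$ of dimension at most $k$,

$$\sum_{b:\,f_b\in C}4^{-z(b)}\le (3/2)^\ell\,4^k .$$

This is clear for $\ell=0$. Otherwise let $x$ be the argument at the root, and put $s=(3/2)^{\ell-1}4^k$. By (2) we may suppose that $C_1=\{f\in C:f(x)=1\}$ has dimension less than $k$.

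The leaves beginning with 0 contribute at most $s$. Those beginning with 1 and labelled in $C_1$ contribute at most $s/4$, by the drop in dimension. Those beginning with 1 and labelled in $C-C_1$ have a fault at the root, and also contribute at most $s/4$. This completes the induction.

Now take $C=H$. Convexity gives $2^\ell4^{-z}\le(3/2)^\ell4^d$, and the lemma follows from $(4/3)^5>4$. ∎

**Definitions:** A *random tree* is a probability distribution on finitely many trees of the same depth. Its *random function* is obtained by drawing a tree and then a uniformly distributed leaf. For $j\ge1$, a decision function $g$ is a *$j$-centre* of $C$ if there is a random exact tree of depth $j$ over $C$ whose random function $f$ satisfies

$$\Pr[f(x)\ne g(x)]\le j/\lambda\quad\text{for every }x.$$

A *centre* is a $j$-centre for some $j\geq1$. Let $G_0=H$, and for $\ell>0$ let $G_\ell$ consist of all $j$-centres of $G_{\ell-j}$, for $1\le j\le\ell$.

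The permitted disagreement is proportional to the number of levels gained. This is what keeps the bound in Lemma 3 exponential in $d$, rather than in $d\log d$.

**Lemma 2.** If $G_\ell$ is nonempty then $\ell+\dim G_\ell<L$. Moreover, each member of $G_\ell$ is a weighted majority vote of finitely many members of $H$.

*Proof:* We first attach to each $g\in G_\ell$ a random tree of depth $\ell$ over $H$, not necessarily exact, such that

(a) its random function differs from $g$ at any given argument with probability at most $\ell/\lambda$;

(b) its random leaf has at most $\ell^2/(2\lambda)$ faults in expectation.

For $\ell=0$ take the single leaf $g$. Suppose the members of $G_k$ have such trees. Given an exact tree of depth $j$ over $G_k$, replace each leaf by the random tree attached to its function. By (a), a fault occurs at each of the first $j$ positions with probability at most $k/\lambda$. The expected number of faults in the grafted tree is therefore at most

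$$\frac{jk}{\lambda}+\frac{k^2}{2\lambda}\le\frac{(j+k)^2}{2\lambda}. \tag{3}$$

If $g$ is a $j$-centre of $G_k$, graft in this way onto the random exact tree in the definition. Then (b) follows from (3), and (a) follows by adding the two probabilities of disagreement.

Next suppose that $k\le L$ and that $G_k$ has an exact tree of depth $L-k$. By (3), grafting produces some tree of depth $L$ over $H$ with at most $L^2/(2\lambda)=d$ faults on average. Lemma 1 then gives $L<10d$, which is false. So $k+\dim G_k<L$ whenever $k\le L$ and $G_k$ is nonempty.

If some $G_\ell$ with $\ell\ge L$ were nonempty, the least such $\ell$ would require an exact tree of depth $\ell-k$ over some $G_k$ with $k<L$. This has just been excluded.

Finally, $\ell/\lambda<1/2$ for every nonempty $G_\ell$, so (a) exhibits $g$ as a majority vote. ∎

**Lemma 3.** A class $C$ with no centre and with dimension at most $k$, where $k\ge0$, has at most $\binom{\lambda+k}{k}$ members.

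*Proof:* A subclass of $C$ has no centre either, so we may assume that $C$ is finite. Use induction on $k$. For $k=0$ there is at most one member. Let $k>0$ and $s=\binom{\lambda+k-1}{k-1}$. Every subclass of dimension less than $k$ has at most $s$ members, so we may assume $\dim C=k$.

By (2), choose $g(x)$ so that $\{f\in C:f(x)\ne g(x)\}$ has dimension less than $k$. Make the choice depend only on the vector $(f(x))_{f\in C}$.

Consider the game in which one player picks an exact tree of depth $k$ over $C$ and the other picks an argument $x$. The payoff is the fraction of leaves whose function differs from $g$ at $x$. Its matrix has finitely many distinct rows and columns. Since $g$ is not a $k$-centre, the minimax theorem gives a distribution $\pi$ on arguments against which every tree has expected payoff greater than $k/\lambda$.

Put $\delta(f)=\pi\{x:f(x)\ne g(x)\}$. The functions with $\delta(f)\le k/\lambda$ carry no exact tree of depth $k$, so there are at most $s$ of them. At each argument at most $s$ functions differ from $g$, so $\sum_{f\in C}\delta(f)\le s$. Hence at most $s\lambda/k$ functions have $\delta(f)>k/\lambda$. Altogether

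$$|C|\le s\,(1+\lambda/k)=\binom{\lambda+k}{k}. \qquad ∎$$

Let $G$ be the union of the $G_\ell$. The *level* of $g\in G$ is the greatest $\ell$ with $g\in G_\ell$. For a table $T$ consistent with some member of $H$, let $\ell(T)$ be the greatest level of a member of $G$ extending $T$. Let $E(T)$ be the set of members of that level which extend $T$.

**Lemma 4.** $|E(T)|\le B$, where $B=\binom{60d}{10d}\le e^{28d}$.

*Proof:* Suppose $E(T)$ had a $j$-centre $g$. Then $g\in G_{\ell(T)+j}$, and $j<\lambda$ by Lemma 2. At an argument occurring in $T$, all members of $E(T)$ have the tabulated value. Since $j/\lambda<1$, so has $g$. This contradicts the definition of $\ell(T)$.

Thus $E(T)$ has no centre. Its dimension is less than $L$, so Lemma 3 applies. Finally $B\le(6e)^{10d}\le e^{28d}$. ∎

**Theorem 2.** Given: a universal machine and a class $H$ of recursive decision functions of dimension at most $d$, where $d\geq1$.

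(i) If $H$ is finite, then the uniform distribution on some finite set of recursive length measures has cost at most $300d^2$ on $H$.

(ii) If $H$ is infinite, then some random ranking of order type less than $\omega^2$ has cost at most $300d^2$ on $H$.

*Proof:* By Lemma 2 the members of $G$ are recursive. Choose one program for each.

(i) Each member of $G$ is a Boolean function of the members of $H$, so $G$ is finite. Give the chosen programs the lengths $0,\dots,|G|-1$, in order of decreasing level and in uniformly random order within each level. Give any other program $p$ the length $|G|+p$.

Fix a list and write $E_i=E(T_i)$. The razor selects the first member of $E_i$. The levels $\ell(T_i)$ do not increase, so they divide the list into at most $L$ phases of constant level. These phases do not depend on the random choice. Within a phase $E_i\subseteq E_{i-1}$, and the probability of a revision at step $i$ is

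$$1-\frac{|E_i|}{|E_{i-1}|}\le\ln\frac{|E_{i-1}|}{|E_i|}. \tag{4}$$

The sum over a phase is at most $\ln B$. Allowing one revision for each change of phase, the cost is at most

$$L\ln B+L-1\le 290d^2 .$$

(ii) Give each member of $G$ an independent tag, uniform on $\{1,\dots,B^3\}$. Rank the chosen programs by decreasing level, then by tag, then by index. Put all other programs after them, in order of index. The order type is less than $\omega^2$.

Consider the first set $E_i$ of a phase. If its tags are distinct, its order is uniformly random and (4) applies. Two of its tags coincide with probability at most $1/(2B)$, and even then the phase has fewer than $B$ revisions. So the bound in (i) increases by at most $L/2$. ∎

## 4. THE QUADRATIC COST IS UNAVOIDABLE

The razor of Theorem 2 exhausts each level before trying the next, and it may pay about $d$ revisions for each of about $d$ levels. We now construct a class on which every razor behaves in this way.

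The unknown function will correspond to a vector, and the evidence will confine it to a union of subspaces. By (1), enlarging one of the subspaces cannot move the conjecture later in the ranking. Over a large field the inclusion relation is so well mixed that nearly the same holds when a subspace is replaced by an *unrelated* one of higher dimension. This makes the razor attend to the subspaces of highest dimension, even when they are a very small part of the family.

Let $\mathbb F$ be a field of order $q>4$, and put $\eta=2/\sqrt q$. A *$k$-space* is a $k$-dimensional subspace of $\mathbb F^n$. A family of spaces is *direct* if their sum is direct. The spectral estimate in the next proof is standard (see Frankl and Wilson [12]).

**Lemma 5.** Let $1\le k\le n$. Let $S$ be a uniformly random $k$-space, $U$ a uniformly random $(k-1)$-space inside $S$, and $U^*$ a uniformly random $(k-1)$-space independent of $S$. Let $a$ and $b$ map $k$-spaces and $(k-1)$-spaces, respectively, into a linearly ordered set.

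(i) If $a(S)\le b(U)$ always, then $\Pr[a(S)>b(U^*)]\le2\eta$.

(ii) In any case, $\Pr[a(S)=b(U)]\le\Pr[a(S)=b(U^*)]+\eta$.

*Proof:* Write $[j]=(q^j-1)/(q-1)$. Let $D_k$ be the inclusion matrix, with rows indexed by $(k-1)$-spaces and columns by $k$-spaces. Its row sums are $[n-k+1]$ and its column sums are $[k]$. So its squared singular value on constant vectors is $[k][n-k+1]\ge q^{n-1}$. Let $\mu_k$ be its squared norm on vectors with sum zero; thus $\mu_1=0$.

Two distinct $k$-spaces contain a common $(k-1)$-space iff they lie in a common $(k+1)$-space, and then both are unique. Hence, for $k<n$,

$$D_{k+1}D_{k+1}^{\top}=D_k^{\top}D_k+([n-k]-[k])\,I .$$

It follows that $\mu_{k+1}\le\mu_k+[n-k]$, and so $\mu_k\le4q^{n-2}=\eta^2q^{n-1}$. Split indicator vectors into constant and sum-zero parts. For sets $\mathcal S$ of $k$-spaces and $\mathcal U$ of $(k-1)$-spaces, of densities $\alpha$ and $\beta$, this gives

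$$\bigl|\Pr[S\in\mathcal S,\ U\in\mathcal U]-\alpha\beta\bigr|\le\eta\sqrt{\alpha\beta}. \tag{5}$$

For (i), let $\theta$ be the least value of $b$ with $\Pr[b(U^*)\le\theta]>\eta$. There is no inclusion between the sets $\{a>\theta\}$ and $\{b\le\theta\}$. By (5) their densities have product at most $\eta^2$, so $\Pr[a(S)>\theta]\le\eta$. Also $\Pr[b(U^*)<\theta]\le\eta$. One of these two events occurs whenever $a(S)>b(U^*)$.

For (ii), apply (5) to $\{a=c\}$ and $\{b=c\}$, sum over $c$, and use the Cauchy–Schwarz inequality. ∎

**Definitions:** Fix $r\ge1$ and put

$$m=16^r,\qquad t=2rm\le2^{5r},\qquad n=rt.$$

A *frame* is a nonempty direct family of at most $t$ subspaces of $\mathbb F^n$, each of dimension between 1 and $r$. Code frames by integers. For a nonzero vector $v$, let $h_v(A)=1$ if $v$ lies in a member of the frame $A$, and let $h_v$ be 0 on all other arguments. Let $H_r$ be the finite class of these functions. The order $q$ will be fixed in Lemma 7.

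**Lemma 6.** For every $q$, $\dim H_r\le17r$.

*Proof:* We describe a predictor. It answers 0 on arguments which are not frames. On frames it answers 0 until its first error, which reveals a frame whose union contains $v$. From then on it keeps a collection of nonzero spaces whose union contains $v$, starting with that frame. A $k$-space has weight $4^k$.

On argument $A$, call a space *covered* if it is contained in a member of $A$. Predict 1 iff the covered spaces carry at least half the total weight. After a wrong prediction of 1, discard the covered spaces. After a wrong prediction of 0, replace each uncovered space $S$ by the nonzero spaces $S\cap X$, $X\in A$. Either operation keeps $v$ in the union.

The replacements of a $k$-space form a direct family of proper subspaces. There are none if $k=1$. If $k\geq2$, their dimensions $k_i$ satisfy $k_i\le k-1$ and $\sum k_i\le k$. Since $4^j/j$ increases with $j$,

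$$\sum_i4^{k_i}\le k\,\frac{4^{k-1}}{k-1}\le\frac{4^k}{2}.$$

Each error therefore multiplies the total weight by at most $3/4$. The weight starts at no more than $t4^r\le2^{7r}$ and never falls below 4. So there are at most $1+(7r-2)/\log_2(4/3)\le17r$ errors. ∎

For any nonempty family $A$ of nonzero spaces, let $T(A)$ be the table of all entries, with frames as arguments, that are shared by every $h_v$ with $0\ne v\in\bigcup A$. Fix a machine and a ranking, and write $\rho(A)=R(T(A))$. By (1),

$$\textstyle\bigcup A'\subseteq\bigcup A\;\Rightarrow\;\rho(A)\le\rho(A'). \tag{6}$$

A *supply* consists of $m$ pairs of $k$-spaces for each $k=1,\dots,r$, making $t$ spaces in all. Call it *orderly* for the ranking if these $t$ spaces form a direct family and

$$\rho(A\cup\{S\})\le\rho(A\cup\{U\}) \tag{7}$$

whenever $A$ is a subfamily of the supply, $S$ and $U$ are members of the supply outside $A$, and $\dim S>\dim U$.

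Disjoint nonempty subfamilies $A,A'$ of an orderly supply satisfy

$$\rho(A)\ne\rho(A'), \tag{8}$$

because $T(A)$ contains the entry $(A,1)$ and $T(A')$ contains $(A,0)$. Thus $\rho$ is a Kneser colouring in the sense of [6].

**Lemma 7.** Choose the spaces of a supply uniformly and independently. If $q$ is large enough in terms of $r$, then for every machine and ranking the supply is orderly with probability at least $8/9$.

*Proof:* The dimensions add up to at most $n$. Any $n$ independently and uniformly chosen vectors are linearly independent with probability at least $1-1/(q-1)$. So the supply is direct with at least that probability.

Fix the positions of $A$, $S$ and $U$ in the supply, and condition on the spaces in $A$. By (6), Lemma 5(i) applies to the map $X\mapsto\rho(A\cup\{X\})$ in each pair of consecutive dimensions. Insert independent random spaces of all dimensions between those of $S$ and $U$. If (7) fails, then one of the resulting consecutive comparisons fails. This has probability at most $2r\eta$.

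The total probability of failure is at most $1/(q-1)+2^t\,t^2\cdot2r\eta$. This bound does not depend on the machine or ranking, and it tends to 0 as $q$ grows. ∎

Fix such a $q$.

**Lemma 8.** Given: an orderly supply, a number $1\le k\le r$, and disjoint families $V',V''$ of $k$-spaces of the supply, each of size $a\ge2^{3r}$. Put $V=V'\cup V''$. Form $W$ by choosing one space, uniformly and independently, from each pair of dimension less than $k$. Then

$$\Pr[\rho(W\cup V')=\rho(W\cup V)=\rho(W\cup V'')]\le3/4 .$$

*Proof:* If $k=1$ then $W$ is empty and the event is impossible by (8). Otherwise regard $W$ as a point of the cube $\{0,1\}^\nu$, where $\nu=m(k-1)$. Note that $a^2\ge4^rm\ge4\nu$. Let $\Gamma$ be the set of points at which both equalities hold, and put $c(W)=\rho(W\cup V)$.

First, points $W,Y\in\Gamma$ at Hamming distance at most $a$ have $c(W)=c(Y)$. Indeed, $Y-W$ has at most $a$ members, all of dimension less than $k$. Starting from $W\cup V$, exchange members of $V''$ for the members of $Y-W$, one at a time. Then delete the rest of $V''$, and finally delete $W-Y$. By (7) and (6),

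$$c(W)=\rho(W\cup V)\le\rho(W\cup Y\cup V')\le\rho(Y\cup V')=c(Y).$$

The reverse inequality follows by symmetry.

Second, let $\overline W$ make the opposite choice in every pair. If $W$ and $\overline W$ both lie in $\Gamma$, then by (8)

$$c(W)=\rho(W\cup V')\ne\rho(\overline W\cup V'')=c(\overline W).$$

Divide the points $W$ with $W,\overline W\in\Gamma$ into $\Gamma^+$ and $\Gamma^-$, according as $c(W)>c(\overline W)$ or $c(W)<c(\overline W)$. These sets have the same density $\gamma$, and $\Gamma$ has density at most $1/2+\gamma$.

No point $W\in\Gamma^+$ is within distance $a$ of a point $Y\in\Gamma^-$. Otherwise the first observation would give both $c(W)=c(Y)$ and $c(\overline W)=c(\overline Y)$.

We now use the bounded differences inequality [13]. If a function on $\{0,1\}^\nu$ changes by at most 1 when one coordinate changes, then it lies at least $u$ above its mean with probability at most $e^{-2u^2/\nu}$, and the same holds below the mean. Assuming $\gamma>0$, apply this to the distance from $\Gamma^+$. That function is 0 on $\Gamma^+$ and exceeds $a$ on $\Gamma^-$. So throughout one of these sets it deviates from its mean by at least $a/2$ in a fixed direction. Hence

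$$\gamma\le e^{-a^2/(2\nu)}\le e^{-2}<1/4. \qquad ∎$$

**Theorem 3.** For each $r\ge1$, $H_r$ is a finite class of recursive decision functions of dimension at most $17r$. On any machine, every random ranking has cost at least $r^2/9$ on $H_r$. In particular this holds for every random length measure, recursive or not.

*Proof:* We construct one random list which works against every fixed ranking. Draw a random supply. For each $k$, form $Z_k$ by choosing one space at random from each of the $m$ pairs of $k$-spaces. Begin with the family $Z_1\cup\dots\cup Z_r$, and for $k=r,r-1,\dots,1$ do the following.

1. Repeat $r$ times: divide the remaining $k$-spaces into two equal halves by their positions in the supply, and discard the half indicated by a fair coin.
2. If $k>1$, discard the remaining $k$-spaces.

This gives a decreasing sequence of nonempty families $A_0,A_1,\dots$. List the entries of $T(A_0)$, then the new entries of $T(A_1)$, and so on. The result is a list for $h_v$, where $v$ is any nonzero vector in a member of the last family.

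Fix a ranking, and let $J$ be the number of the $r^2$ halvings at which $\rho$ changes. There are at least $J$ revisions.

Suppose the supply is orderly, and consider a halving in dimension $k$. Each half has at least $m/2^r=2^{3r}$ members. The family $W=Z_1\cup\dots\cup Z_{k-1}$ is uniformly distributed and independent of the two halves. By Lemma 8, with probability at least $1/4$ some outcome of the coin changes $\rho$. So $\rho$ changes with probability at least $1/8$. By Lemma 7,

$$\mathbb E\,J\ge\frac89\cdot\frac{r^2}{8}=\frac{r^2}{9}. \tag{9}$$

The distribution of the list has finite support and does not depend on the ranking. Averaging (9) over a random ranking shows that some fixed list causes at least $r^2/9$ expected revisions. ∎

Theorems 2 and 3 together show that the worst-case cost of the best random length measure, over finite classes of recursive decision functions of dimension at most $d$, is $\Theta(d^2)$. The next three theorems carry the argument to other methods and other data.

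A *prior* for $H$ is a probability measure on the functions from $N$ to $N$ under which every table of a member of $H$ has positive probability. It need not be concentrated on $H$ or on recursive functions. *Posterior sampling* predicts each output at random, according to its conditional distribution given the earlier entries. Its cost is the supremum over lists of the expected number of errors.

**Theorem 4.** Every finite class of decision functions of dimension at most $d$, where $d\geq1$, has a prior for which posterior sampling costs at most $300d^2$. On $H_r$, posterior sampling costs at least $r^2/9$ for every prior.

*Proof:* For the first assertion, give $g\in G$ probability proportional to $|G|^{2\ell}$, where $\ell$ is its level. Given $T$, the posterior mass outside $E(T)$ is at most $1/|G|$. So within a phase the probability of error exceeds the left side of (4) by at most $1/|G|$. An error is possible only at a step which eliminates a member of $G$, and there are at most $|G|$ such steps. The cost is therefore at most $290d^2+1$.

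For the second, draw $g_0,g_1,\dots$ independently from the prior. Regard $g_p$ as the function of program $p$, and rank programs by index. Almost surely each of the finitely many tables $T(A)$ is realized, which is all that the proof of (9) requires. The first $g_p$ extending a table has the posterior distribution. On any fixed list, the expected number of revisions therefore equals the expected number of errors of posterior sampling. Now average (9). ∎

One might hope to do better by tolerating some disagreement with the data. A *two-part rule* assigns real lengths to programs, with finitely many below each bound, and fixes $\beta>0$. It predicts with the program which minimizes its length plus $\beta$ times the number of past entries on which it fails. Entries are counted with repetition, and ties are broken by index.

**Theorem 5.** For every random two-part rule, drawn independently of the list, some list for $H_r$ causes at least $r^2/9$ expected errors.

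*Proof:* Modify the random list of Theorem 3 by running through each table $T(A_i)$ in full $r^2$ times. Fix a two-part rule, and define $\rho$ and $J$ from its lengths. The program it selects changes only after an error.

If every pass through some table contains an error, there are at least $r^2\ge J$ errors. Otherwise every table has a pass without error. The program held during that pass realizes the whole table, and hence all earlier entries. It is therefore $\rho(A_i)$, and it is kept until the passes through that table end. So again there are at least $J$ errors. Apply (9) and average over the rule. ∎

This covers prediction by following a perturbed leader [14], when a single perturbation is used throughout. It also covers randomized weighted majority [15] over any finite pool of fixed functions containing $H_r$, with any positive initial weights $w_g$ and any fixed penalty factor $e^{-\beta}$. To see this, take the lengths $\ln(\xi_g/w_g)$, where the $\xi_g$ are independent exponential variables of mean 1. The two-part rule then selects each $g$ with probability proportional to its current weight.

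The lists in [1] may describe partial functions. For these the upper bound fails altogether. (Blondal, Hatami, Hatami, Lalov and Tretiak [16] found a similar contrast between partial and total classes for list replicability, using half-spaces with a margin.)

**Theorem 6.** For every $c\in N$ there is a finite class of partial decision functions with finite domains which can be predicted with at most one error, but on which every random ranking has cost at least $c$.

*Proof:* Put $s=c+2$ and $n=4s$. The arguments are the subspaces $X$ of $\mathbb F^n$ of dimension less than $2s$. For an $s$-space $U$, let $\psi_U(X)=1$ if $U\subseteq X$, let $\psi_U(X)=0$ if $U\cap X=\{0\}$, and leave $\psi_U(X)$ undefined otherwise.

Predict 0 until the first error, say at $X_0$. Afterwards predict 1 iff $\dim(X\cap X_0)\ge s$. This is right if $U\subseteq X$. It is also right if $U\cap X=\{0\}$, since then $\dim(X\cap X_0)\le\dim X_0-s<s$.

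For $s\le\dim S<2s$, let $T(S)$ consist of the entries shared by all $\psi_U$ with $U\subseteq S$. If $S\cap S'=\{0\}$, then $T(S)$ and $T(S')$ conflict at the argument $S$, so the razor chooses different programs for them. Independent random spaces of these dimensions meet nontrivially with probability at most $1/(q-1)$.

Now list the tables along a uniformly random chain $S_{2s-1}\supset\dots\supset S_s$, where $\dim S_k=k$. By Lemma 5(ii), each of the $c+1$ steps causes a revision with probability at least $1-\eta-1/(q-1)$. Take $q$ large and average over the ranking. ∎

Filling the gaps of each $\psi_U$ with an output that names $U$ gives total functions which can be predicted with two errors and have the same hard lists. So Theorem 2 does not extend to total functions with unrestricted outputs either.

## 5. REMARKS ON INDUCTION AND FIXED PREFERENCES

Schubert closed his paper by imagining a community of thinkers who read the same list. A random length measure can be understood in a similar way. Each thinker uses Occam's razor, but each has a private notion of simplicity. By Theorem 2, for any finite class of recursive decision functions there is a finite community whose average member is refuted only $O(d^2)$ times on every list. A single thinker can be refuted exponentially often, so diversity of opinion is worth a great deal.

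Theorem 3 shows the limit of this advantage. The predictor of Lemma 6 treats a space of the next higher dimension as only four times as important, and so many smaller spaces can outweigh it. A ranking has no such freedom. It must respect inclusion on all possible tables at once, and by Lemma 5 this commits it to comparisons between spaces which have nothing to do with one another. On $H_r$ these commitments multiply the number of errors by a factor of order $r$. By Theorem 4, a Bayesian who samples from the posterior pays the same price.

Some questions remain. The constants in Theorems 2 and 3 are far apart, and no claim is made that the ranking of Theorem 2 can be computed quickly. Also, a Bayesian may predict the more probable output instead of sampling. Under the prior of Theorem 4 this makes at most $600d^2$ errors, since sampling errs with probability at least $1/2$ whenever the vote does. The lower bound proved here does not apply to that rule. Whether some prior on total decision functions always lets it achieve $O(d)$ errors on a finite class is left open.

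## Footnote

¹ Theorem B of [6] states that if the nonempty subsets of an $n$-element set are coloured so that disjoint sets differ in colour, then some chain receives at least $\lfloor n/2\rfloor+1$ colours. Take the $n$ coordinate functions on $\{0,1\}^n$, a class of dimension at most $\log_2 n$. Colour each nonempty subclass by the razor's choice for the entries its members share. The chain then yields a list with at least $\lfloor n/2\rfloor$ revisions.
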